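# Worst-Case Complexity of the Two-Parameter Noda Iteration for Generalized Tensor Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ding and Wei asked how to choose $\alpha_k,\beta_k$ in the iteration
$$(\rho_k\mathcal B-\mathcal A)x_{k+1}^{m-1}=(\alpha_k\mathcal A+\beta_k\mathcal B)x_k^{m-1}$$
for the Perron pair of a generalized $\mathcal M$-tensor pair. We determine what the best choice achieves in the worst case. We assume exact solves, positivity of $x_k$ and $(\mathcal B-\mathcal A)x_k^{m-1}$, and shifts between the best Collatz–Wielandt upper bound found so far and $1$. The parameters may otherwise depend on the pair in any way. For fixed order $m\ge3$, dimension $n\ge5$ and $\varepsilon\le10^{-2}$, reducing the error of that upper bound by a factor $\varepsilon$ takes $\Theta\big((m-1)^nn^{-1}\log(1/\varepsilon)\big)$ steps in the worst case. The two existing choices, used with Noda's shift, attain this bound. If $\mathcal B-\mathcal A$ is the unit tensor and $\mathcal A$ has integer entries and row sums at most $8$, the optimal worst-case count for absolute error $1/4$ is $\Theta\big((m-1)^{n/2}/n\big)$.

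## 1. Introduction

Iterations for the Perron pair of a nonnegative tensor are attractive because each positive iterate certifies a bound on the eigenvalue. This paper studies how quickly that bound can be made to decrease.

Let $T_{m,n}$ be the set of real tensors of order $m$ and dimension $n$. Throughout, $m\ge3$, $n\ge2$ and $d=m-1$. For $J=(j_1,\dots,j_d)\in[n]^d$ put $x_J=x_{j_1}\cdots x_{j_d}$, so that $(\mathcal Ax^d)_i=\sum_Ja_{iJ}x_J$. A nonnegative tensor is *weakly irreducible* if its digraph is strongly connected, where $i\to j$ is an arc when $a_{iJ}>0$ for some $J$ containing $j$. A *$\mathcal Z$-tensor* has nonpositive off-diagonal entries.

Inequalities and quotients of vectors are componentwise. For vectors $x,y,u,v,w$, the corresponding capital letter denotes the componentwise $d$th power, so $X_i=x_i^d$. We write $\mathbf 1$ for the all-ones vector and $\mathcal I$ for the unit tensor, so $\mathcal Ix^d=X$. Logarithms are natural.

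Following Ma, Ding and Wei [8], we call $(\mathcal A,\mathcal B)$ a *generalized $\mathcal M$-tensor pair* if $\mathcal A$ is nonnegative and weakly irreducible, and $\mathcal C=\mathcal B-\mathcal A$ is a $\mathcal Z$-tensor with $\mathcal Cv^d>0$ for some $v>0$. A vector $x$ is *feasible* if $x>0$ and $\mathcal Cx^d>0$. Its Collatz–Wielandt upper bound is
$$\bar s(x)=\max\frac{\mathcal Ax^d}{\mathcal Cx^d}.$$

**Theorem 1.1** ([8, Theorems 2.1 and 2.3])**.** For a generalized $\mathcal M$-tensor pair there are $s>0$ and a feasible $x_*$ with $\mathcal Ax_*^d=s\,\mathcal Cx_*^d$. Moreover, $\bar s(x)\ge s$ for every feasible $x$.

The Perron eigenvalue of $(\mathcal A,\mathcal B)$ is $\lambda=s/(1+s)$. We measure errors in terms of $s$.

Noda [10] used the Collatz–Wielandt bound as the shift in inverse iteration for a nonnegative matrix, and Elsner [5] proved quadratic convergence. Chen, Vong, Li and Xu [2] treated matrix pairs. For a single tensor, Ng, Qi and Zhou [9] introduced a power method. Zhang, Qi and Xu [12] gave an explicit rate for a shifted version on weakly positive tensors. Liu, Guo and Lin [7] proposed a Newton–Noda iteration, and Sheng, Ni and Yuan [11] proved local quadratic convergence of an inverse iteration. Friedland and Gaubert [6] showed by convex programming that the spectral radius of a weakly irreducible nonnegative tensor can be approximated in polynomial time, although its eigenvector may have exponential bit size.

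For tensor pairs, [8] introduces the modified and the generalized tensor Noda iterations, MTNI and GTNI. Their right-hand sides are $\mathcal Cx_k^d$ and $\mathcal Ax_k^d$, respectively. The analysis there gives no explicit contraction factor. Since GTNI is faster in the experiments, [8, Section 6] proposes the family
$$(\rho_k\mathcal B-\mathcal A)x_{k+1}^d=(\alpha_k\mathcal A+\beta_k\mathcal B)x_k^d\tag{1.1}$$
and asks which parameters make it more efficient.

We answer the worst-case form of this question, for exact solves, feasible iterates and the shifts described in the abstract. Let $N_{m,n}(\varepsilon)$ be the number of steps that the *best* parameter sequence needs on the *worst* pair to reduce $\bar s-s$ by a factor $\varepsilon$. For $n\ge5$ and $\varepsilon<1/10$, Theorem 4.3 gives
$$\frac{d^{\,n-4}}{n\log d}\log\frac1{10\varepsilon}-1\ \le\ N_{m,n}(\varepsilon)\ \le\ \Big\lceil\frac{16d^{\,n}}n\log\frac1\varepsilon\Big\rceil .$$
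MTNI and GTNI with Noda's shift both satisfy the upper bound. The pairs in the lower bound have a very small coefficient, but the exponential cost persists for integer tensors with bounded row sums. For those, with $\mathcal C=\mathcal I$, the sharp exponent is $n/2$ (Theorem 4.4). We know of no earlier lower bound for the family (1.1).

Our examples contain the chain of monomials $x_1^{d-1}x_{i+1}$ with which Friedland and Gaubert obtain a very large eigenvector [6, Lemma 8.4]. A large eigenvector alone does not force many steps, because one step of (1.1) can change the ratio of two coordinates by an arbitrarily large factor. We therefore attach a block that carries a nonreal eigenvalue. As in the real QR algorithm, a real shift cannot remove the corresponding component, and we show that this restricts every real choice of $\alpha_k,\beta_k$.

Section 2 proves a resolvent estimate that is used in both the upper and the lower bounds. Section 3 specifies the iteration and constructs the hard pairs, and Section 4 bounds the number of steps. Section 5 gives two further examples, and Section 6 concludes.

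## 2. A resolvent estimate for generalized $\mathcal M$-tensor pairs

We use one further published result.

**Lemma 2.1** ([3], [4, Theorem 3.2])**.** If $\mathcal T$ is a $\mathcal Z$-tensor and $\mathcal Tv^d>0$ for some $v>0$, then $\mathcal Ty^d=g$ has a unique positive solution for every $g>0$.

Taking $v=x_*$ shows that this applies to $\mathcal C-\tau\mathcal A$ whenever $0\le\tau s<1$. The following comparison statements are standard.

**Lemma 2.2.**

1. Let $\mathcal T$ be a $\mathcal Z$-tensor, $v,w>0$, $\mathcal Tv^d>0$ and $\mathcal Tw^d\le c\,\mathcal Tv^d$. Then $W\le cV$.
2. For every nonzero $w\ge0$ there is an $i$ with $w_i>0$ and $\big((s\mathcal C-\mathcal A)w^d\big)_i\ge0$.

*Proof.* Let $\theta=\max(W/V)$ be attained at $i$. The off-diagonal entries of $\mathcal T$ are nonpositive, so $(\mathcal Tw^d)_i\ge\theta(\mathcal Tv^d)_i$. This gives (1). The same inequality with $\mathcal T=s\mathcal C-\mathcal A$ and $v=x_*$ gives (2). $\square$

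Next we solve a scalar recursion.

**Lemma 2.3.** Let $Z>0$, and let nonnegative numbers $\xi_k$ satisfy $\xi_1=1$, $\xi_{n+1}=0$ and $\xi_k\le k/Z+\xi_{k+1}^{1/d}$ for $1\le k\le n$. Then $Z\le15d^n/n$.

*Proof.* Since $n^2(\sqrt e/2)^n<15$ for all $n$, we may assume $Z>ne^{n/2}$. Put $\mu_k=\exp(-\frac n2d^{k-n})$ and $\chi_k=\xi_k/\mu_k-1$. Then $\chi_n\le0$. From $\mu_k=\mu_{k+1}^{1/d}$ and concavity of the $d$th root,
$$\chi_k\le\frac k{Z\mu_k}+\frac{\chi_{k+1}}d\qquad(k<n).$$
Also $nd^{k-n}\le(k+1)/2$ for $k<n$. Hence
$$\frac n2d^{1-n}\le\chi_1\le\frac1Z\sum_{k=1}^{n-1}\frac{k\,d^{1-k}}{\mu_k}\le\frac dZ\sum_{k\ge1}k\,2^{-k}e^{(k+1)/4}<\frac{7d}Z.$$
Thus $Z<14d^n/n$. $\square$

From now on,
$$M=16d^n/n .$$

**Theorem 2.1.** Let $(\mathcal A,\mathcal B)$ be a generalized $\mathcal M$-tensor pair and let $x$ be feasible. Suppose that $0\le\tau\le1/\bar s(x)$ and $\tau s<1$. Then the positive solution of $(\mathcal C-\tau\mathcal A)y^d=\mathcal Cx^d$ satisfies
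$$Y\le\frac M{1-\tau s}X,\qquad \mathcal Cy^d\le\frac M{1-\tau s}\,\mathcal Cx^d .$$

*Proof.* The case $\tau=0$ is trivial, so let $\tau>0$. Multiply the $(i,J)$ entries of $\mathcal A$ and $\mathcal C$ by $x_J/(\mathcal Cx^d)_i$. This preserves $s$ and reduces the problem to
$$x=\mathbf 1,\qquad \mathcal C\mathbf 1^d=\mathbf 1,\qquad \tau\mathcal A\mathbf 1^d\le\mathbf 1.$$
Relabel so that $Y_1\ge\dots\ge Y_n$, and put $Y_{n+1}=0$. Write $T=1/(1-\tau s)$, $\zeta=\mathcal Cy^d$ and $\Gamma_k=Y_1^{1-1/d}Y_{k+1}^{1/d}$. Note that $\tau\mathcal Ay^d=\zeta-\mathbf 1$. We claim that
$$Y_k\le\Gamma_k+kT\qquad(1\le k\le n).\tag{2.1}$$

Suppose this fails for some $k$. The interval $(\Gamma_k/Y_k,1)$ then has length greater than $kT/Y_k$. For each $i\le k$, the numbers $\theta$ with $\zeta_i-\theta Y_i\in[0,T]$ form an interval of length at most $T/Y_k$. We can therefore choose $\theta\in(\Gamma_k/Y_k,1)$ such that
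$$\gamma_i:=\zeta_i-\theta Y_i\notin[0,T]\qquad\text{for all }i\le k.$$

Let $r=1/(1-\theta)>1$. Define $w_i=y_i^r$ for $i\le k$ and $w_i=0$ for $i>k$. For $i\le k$ and every $J$,
$$\frac{w_J}{W_i}\ge r\Big(\frac{y_J}{Y_i}-\theta\Big),$$
with equality for $J=(i,\dots,i)$. If all indices of $J$ are at most $k$, this is Bernoulli's inequality. Otherwise $y_J\le\Gamma_k$, and the right side is negative. Summing against the entries of $\mathcal C$ and of $\tau\mathcal A$ gives
$$(\mathcal Cw^d)_i\le\frac{rW_i}{Y_i}\gamma_i,\qquad \tau(\mathcal Aw^d)_i\ge\frac{rW_i}{Y_i}(\gamma_i-1).$$
If $\gamma_i<0$, the first inequality shows that $((s\mathcal C-\mathcal A)w^d)_i<0$. If $\gamma_i>T$, the two together give
$$\tau\big((s\mathcal C-\mathcal A)w^d\big)_i\le\frac{rW_i}{Y_i}\Big(1-\frac{\gamma_i}T\Big)<0 .$$
This contradicts Lemma 2.2(2), so (2.1) holds.

Lemma 2.3 with $\xi_k=Y_k/Y_1$ and $Z=Y_1/T$ now gives $Y_1\le15Td^n/n$. Finally, $\zeta_i=1+\tau(\mathcal Ay^d)_i\le1+Y_1\le MT$. $\square$

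## 3. Noda iteration with two free parameters

### 3.1 The iteration

We use the initialization of MTNI from [8], with the right-hand side $\mathbf 1$ used in the experiments there. Normalization of the iterates is omitted, since it can be absorbed into $\alpha_k,\beta_k$.

**Algorithm 1 (Two-parameter tensor Noda iteration).** Find $x_0>0$ with $\mathcal Cx_0^d=\mathbf 1$. For $k=0,1,2,\dots$:

1. Put $\sigma_k=\min_{j\le k}\bar s(x_j)$. Stop if $\sigma_k=s$.
2. Choose real $(\alpha_k,\beta_k)\ne(0,0)$ and $\rho_k\in[\sigma_k/(1+\sigma_k),\,1]$.
3. Take a feasible solution $x_{k+1}$ of (1.1).

A *run* is any sequence produced in this way. The parameters may be chosen with full knowledge of the pair and its eigenvector. The right-hand side of (1.1) need not be positive, and $\bar s(x_k)$ need not decrease.

For a given pair, consider the least $k$ for which some run has $\sigma_k-s\le\varepsilon(\sigma_0-s)$. We define $N_{m,n}(\varepsilon)$ as the supremum of this number over all generalized $\mathcal M$-tensor pairs in $T_{m,n}$.

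Dividing (1.1) by $\rho_k$ and dropping the index, we write a step from $x=x_k$ to $y=x_{k+1}$ as
$$(\mathcal C-\tau\mathcal A)y^d=(a\mathcal A+b\,\mathcal C)x^d,\qquad0\le\tau\le1/\sigma_k,\tag{3.1}$$
where $\tau=(1-\rho)/\rho$, $a=(\alpha+\beta)/\rho$ and $b=\beta/\rho$.

**Remark 3.1.** MTNI is the case $a=0$, GTNI is the case $b=0$, and Noda's shift is $\tau=1/\bar s(x)$. The enlarged shifts of [8] are included as long as $\rho_k\le1$. For $\mathcal C=\mathcal I$, the case $\tau=0$ is the power method with an arbitrary diagonal shift at each step.

### 3.2 Two families of hard pairs

In both families $\mathcal B=\mathcal A+\mathcal I$, so $\mathcal C=\mathcal I$ and $x_0=\mathbf 1$. For $p\ge1$ put $G(X)=2X_{p+2}+2X_{p+3}+X_{p+4}$ and
$$\begin{aligned}
(\mathcal Ax^d)_i&=3X_i+x_1^{d-1}x_{i+1}\qquad(1\le i\le p),\\
(\mathcal Ax^d)_{p+1}&=3X_{p+1}+G(X),\\
(\mathcal Ax^d)_{p+2}&=2X_{p+3}+f(x),\\
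(\mathcal Ax^d)_{p+3}&=X_{p+4}+f(x),\\
(\mathcal Ax^d)_{p+4}&=4X_{p+2}+2f(x).
\end{aligned}$$
The coefficient of each monomial is placed in a single tensor entry. The two families complete this definition differently.

* **Type I** ($n\ge5$). Here $p=n-4$ and $f(x)=\eta X_1$, with $0<\eta\le1$.
* **Type II** ($n\ge10$). Here $p=\lfloor n/2\rfloor-2$ and $f(x)=X_{p+5}$. For $p+5\le i\le n$ we set $(\mathcal Ax^d)_i=x_{p+5}^{d-1}x_{i+1}$, where $x_{n+1}$ means $x_1$.

Both digraphs contain the cycle $1\to2\to\dots\to n\to1$, so these are generalized $\mathcal M$-tensor pairs. In both, $\sigma_0=8$. For type II all entries of $\mathcal A$ lie in $\{0,1,2,3,4\}$.

Let $\omega=e^{2\pi\mathrm i/3}$ and $\nu=2\omega^2=-1-\sqrt3\,\mathrm i$, and define the linear forms
$$S(X)=X_{p+1}+G(X),\qquad \ell(X)=2X_{p+2}+2\omega X_{p+3}+\omega^2X_{p+4}.$$
Substitution gives
$$G(\mathcal Ax^d)=2G(X)+6f(x),\quad S(\mathcal Ax^d)=3S(X)+6f(x),\quad \ell(\mathcal Ax^d)=\nu\,\ell(X).\tag{3.2}$$
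Also $|\ell(\mathbf 1)|=1$, and $|\ell(X)|\le G(X)\le S(X)$ for $x>0$.

Put $K_i=d^i+\dots+d^p$ for $i\le p$, and $K_{p+1}=0$. Since $(d-1)K_1+K_{i+1}=d(K_i-1)$, every $\mu>0$ satisfies
$$(\mu^{-K_1})^{1-1/d}(\mu^{-K_{i+1}})^{1/d}=\mu\cdot\mu^{-K_i}\qquad(1\le i\le p).\tag{3.3}$$

**Lemma 3.1.**

1. For both types, if $x>0$ and $\bar s(x)\le3+E$, then $X_{p+1}\le E^{K_1}X_1$ and $G(X)\le EX_{p+1}$.
2. For type I, $3\le s\le3+\mu$ whenever $\mu>0$ and $\eta\le\mu^{K_1+1}/6$. For type II, $3\le s\le7/2$.

*Proof.* (1) Row $p+1$ gives the second inequality. With $\xi_i=X_i/X_1$, row $i\le p$ gives $\xi_{i+1}\le(E\xi_i)^d$. Iterating from $\xi_1=1$ gives the first.

(2) Row 1 of the eigenvalue equation shows that $s\ge3$. For the upper bounds we use Theorem 1.1 with the test vector
$$X_i=\mu^{-K_i}\quad(i\le p+1),\qquad(X_{p+2},X_{p+3},X_{p+4})=\tfrac\mu6(1,1,2).$$
Here $G(X)=\mu$. By (3.3), the first $p+1$ components of $\mathcal Ax^d/X$ equal $3+\mu$. The next three are at most $3$ provided $f(x)\le\mu/6$. This settles type I.

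For type II take $\mu=1/2$ and $p'=n-p-4\ge p\ge3$. Put $X_{p+4+j}=3^{-(d^j+\dots+d^{p'})}X_1$ for $1\le j\le p'$. By (3.3) with $p'$ in place of $p$, the last $p'$ ratios equal $3$. Moreover $f(x)\le(2/3)^{K_1}\le(2/3)^{14}<1/12$. $\square$

## 4. Convergence analysis

### 4.1 The convergence of MTNI and GTNI

Theorem 2.1 yields a rate that holds from the first step and does not depend on the entries.

**Theorem 4.1.** Let $(\mathcal A,\mathcal B)$ be a generalized $\mathcal M$-tensor pair, and let $x$ be feasible with $\bar s(x)>s$. Let $a,b\ge0$, not both zero, and $\tau=1/\bar s(x)$. Then the equation in (3.1) has a unique positive solution $y$. This solution is feasible, and
$$\bar s(y)-s\le\Big(1-\frac n{16d^n}\Big)\big(\bar s(x)-s\big).$$

*Proof.* The right-hand side is positive, so Lemma 2.1 gives $y$, and the equation shows that $\mathcal Cy^d>0$. Put $t=\bar s(x)$ and let $u>0$ solve $\mathcal Cu^d=(a\mathcal A+b\,\mathcal C)x^d$. Since $\mathcal Cu^d\le(at+b)\mathcal Cx^d$, Lemma 2.2 gives $U\le(at+b)X$. Hence
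$$\mathcal Au^d\le(at+b)\mathcal Ax^d\le t\,\mathcal Cu^d.$$
Theorem 2.1 therefore applies at $u$, and
$$\tau\mathcal Ay^d=\mathcal Cy^d-\mathcal Cu^d\le\Big(1-\frac{1-\tau s}M\Big)\mathcal Cy^d .$$
This says that $\bar s(y)\le t-(t-s)/M$. $\square$

### 4.2 The lower bound for arbitrary parameters

We first show that no choice of parameters makes the iterates grow quickly relative to $\ell$.

**Lemma 4.1.** Consider a run on a pair of type I or II with $s\le4$. Let $0<\delta\le1$ and $Q=50M/\delta$, and suppose that $\sigma_j\ge s+\delta$ for all $j<k$. Then
$$\max X_k\le Q^k|\ell(X_k)|.$$
Moreover, each of the first $k$ steps $x\mapsto y$ satisfies
$$1-3\tau\ge\delta/5,\qquad |a|\,|\ell(X)|\le|\ell(Y)|.\tag{4.1}$$

*Proof.* In each of these steps $\tau\le1/(s+\delta)$. Hence $\tau\le1/3$ and $1-3\tau\ge1-\tau s\ge\delta/5$. Put $\kappa=|a\nu+b|>0$. From
$$\kappa^2=(b-a)^2+3a^2=(2a-b/2)^2+3b^2/4$$
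we get $|a|\le\kappa/\sqrt3$ and $|b|\le2\kappa/\sqrt3$. Applying $\ell$ to (3.1) gives
$$|\ell(Y)|=\frac{\kappa}{|1-\tau\nu|}|\ell(X)|\ge\frac35\kappa\,|\ell(X)|.\tag{4.2}$$
Since $1/\sqrt3<3/5$, this proves (4.1).

We now construct vectors $u_j\ge x_j$, for $j\le k$, with $\bar s(u_j)=\sigma_j$ and $\max U_j\le Q^j|\ell(X_j)|$. Start with $u_0=\mathbf 1$. Given $u_j$, the bound $\sigma_j\le8$ yields
$$(a\mathcal A+b\,\mathcal I)x_j^d\le(8|a|+|b|)U_j\le6\kappa U_j .$$
Theorem 2.1 at $u_j$ and Lemma 2.2(1) then give $X_{j+1}\le cU_j$, where $c=30M\kappa/\delta$. Take $U_{j+1}=X_{j+1}$ if $\bar s(x_{j+1})\le\sigma_j$, and $U_{j+1}=cU_j$ otherwise. In both cases $\bar s(u_{j+1})=\sigma_{j+1}$, and by (4.2),
$$\max U_{j+1}\le cQ^j|\ell(X_j)|\le Q^{j+1}|\ell(X_{j+1})|.\qquad\square$$

For type I with small $\eta$, this lemma keeps $f$ small compared with $G$ for a long time. Positivity of the iterates then restricts the parameters.

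**Theorem 4.2.** Let $n\ge5$, $K=d^{n-4}$ and $q=(8K)^{-1/K}$. For every integer $N\ge1$ there is a pair of type I on which every run satisfies
$$\sigma_k-s\ge\tfrac12q^{k+1}\qquad(0\le k\le N).$$

*Proof.* Set
$$\delta=\tfrac12q^{N+1},\qquad Q=50M/\delta,\qquad\eta=\min\{\delta^{K_1+1}/6,\ \delta Q^{-N}/30\}.$$
By Lemma 3.1, $3\le s\le3+\delta$. Note that $K_i\ge K\ge2$ for $i\le p$. We prove by induction on $k\le N$ that
$$(X_k)_i\le S(X_k)\,q^{-kK_i}\qquad(1\le i\le p+1).\tag{4.3}$$

*Step 1: (4.3) implies the theorem.* Let $E=\bar s(x_k)-3>0$. If $E\le1$, then Lemma 3.1 and (4.3) give
$$S(X_k)\le2(X_k)_{p+1}\le2E^{K_1}(X_k)_1\le2(E/q^k)^{K_1}S(X_k).$$
Thus $E\ge2^{-1/K}q^k$, which also holds if $E>1$. Consequently, if (4.3) holds at all indices up to $k\le N$, then
$$\sigma_k-3\ge2^{-1/K}q^k\ge q^{k+1},\qquad\sigma_k-s\ge\tfrac12q^{k+1}\ge\delta.\tag{4.4}$$

Inequality (4.3) is clear for $k=0$. Assume it at all indices up to $k<N$, and write $x=x_k$ and $y=x_{k+1}$. By (4.4), Lemma 4.1 applies up to index $k+1$. Hence (4.1) holds for this step, and
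$$6f(x)\le\tfrac\delta5|\ell(X)|\le\tfrac15G(X),\qquad6f(y)\le\tfrac15G(Y).\tag{4.5}$$
Let $g$ be the common value of the two sides of (3.1), and put $c=\max\{3a+b,0\}$.

*Step 2: the parameters satisfy $a\le2c$.* By (3.2), (4.5) and $\tau\le1/3$,
$$(2a+b)G(X)+6af(x)=G(g)=(1-2\tau)G(Y)-6\tau f(y)>0 .$$
If $a>0$, this and (4.5) give $\frac{11}5a+b>0$, so $3a+b>\frac45a$. If $a\le0$ there is nothing to prove.

*Step 3: an upper bound for $g$.* By (3.2),
$$(3a+b)S(X)+6af(x)=S(g)\le(1-3\tau)S(Y).$$
By (4.5) and (4.1), $6|a|f(x)\le\frac\delta5|\ell(Y)|\le(1-3\tau)S(Y)$. Therefore $cS(X)\le2(1-3\tau)S(Y)$. For $i\le p$, Step 2, (4.3) and (3.3) now give
$$\begin{aligned}
g_i&=(3a+b)X_i+aX_1^{1-1/d}X_{i+1}^{1/d}\\
&\le3cS(X)q^{-kK_i}\le6(1-3\tau)S(Y)q^{-kK_i}.
\end{aligned}\tag{4.6}$$

*Step 4: comparison.* Let $\theta$ be the maximum of $Y_i\,q^{(k+1)K_i}/S(Y)$ over $i\le p+1$, and suppose that $\theta>1$. Since $Y_{p+1}\le S(Y)$, the maximum is attained at some $i\le p$. For this $i$, (3.3) gives
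$$g_i=(1-3\tau)Y_i-\tau Y_1^{1-1/d}Y_{i+1}^{1/d}\ge\theta\,(1-3\tau-\tau q^{k+1})\,S(Y)\,q^{-(k+1)K_i}.$$
From $\tau\sigma_k\le1$, (4.4) and $4K>e^2$ we obtain
$$\frac{\tau q^{k+1}}{1-3\tau}\le2^{1/K}q=(4K)^{-1/K}\le e^{-2/K}\le1-\frac1K .$$
Since $q^{-K_i}\ge8K$, it follows that $g_i\ge8(1-3\tau)S(Y)q^{-kK_i}$. This contradicts (4.6). Hence $\theta\le1$, which is (4.3) at index $k+1$. $\square$

Combining the last two theorems gives the main result.

**Theorem 4.3.** For $m\ge3$, $n\ge5$ and $0<\varepsilon<1/10$,
$$\frac{d^{\,n-4}}{n\log d}\log\frac1{10\varepsilon}-1\le N_{m,n}(\varepsilon)\le\Big\lceil\frac{16d^{\,n}}n\log\frac1\varepsilon\Big\rceil .$$
In particular, $N_{m,n}(\varepsilon)=\Theta\big(d^nn^{-1}\log(1/\varepsilon)\big)$ for $\varepsilon\le10^{-2}$, with constants depending only on $m$. MTNI and GTNI with Noda's shift both achieve the upper bound.

*Proof.* The upper bound follows from Theorem 4.1. Call it $N$, and take the corresponding pair from Theorem 4.2. This pair has $\sigma_0-s\le5$. An optimal run has some length $k\le N$, so $q^{k+1}\le10\varepsilon$. The lower bound follows because $\log(1/q)=\log(8K)/K\le n\log d/K$. For the $\Theta$ statement, use also $k\ge1$ and $\log\frac1{10\varepsilon}\ge\frac12\log\frac1\varepsilon$. $\square$

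### 4.3 Tensors with integer entries

The coefficient $\eta$ in Theorem 4.2 has exponentially many digits. We now determine the cost when such coefficients are excluded.

In the next two lemmas, $\mathcal C=\mathcal I$, and $\mathcal A$ is a weakly irreducible nonnegative integer tensor with $\mathcal A\mathbf 1^d\le H\mathbf 1$. For $0<\varepsilon\le1$ put
$$s'=s+\varepsilon/2,\qquad L=\log(4H/\varepsilon),\qquad\Delta=4d^{\lfloor n/2\rfloor}L .$$
Call $x>0$ *close* if there is $v>0$ with $\mathcal Av^d\le s'V$ and $X\le V\le e^\Delta X$.

**Lemma 4.2.** If $s'\le H$, then $\mathbf 1$ is close.

*Proof.* Let $v>0$ solve $(s'\mathcal I-\mathcal A)v^d=\mathbf 1$, and relabel so that $V_1\ge\dots\ge V_n$. Fix $k<n$ and put $\Gamma=V_1^{1-1/d}V_{k+1}^{1/d}$. Then $\Gamma\ge V_n\ge1/H$.

Let $w$ agree with $v$ on $[k]$ and vanish elsewhere. At the index $i\le k$ given by Lemma 2.2(2),
$$\tfrac\varepsilon2V_k\le\big((s'\mathcal I-\mathcal A)w^d\big)_i\le1+H\Gamma\le2H\Gamma .$$
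Hence
$$\log(V_1/V_{k+1})\le d\big(\log(V_1/V_k)+L\big).$$

By weak irreducibility, some $i>k$ has an entry $a_{iJ}\ge1$ for which $J$ contains an index at most $k$. Thus $v_kv_n^{d-1}\le(\mathcal Av^d)_i\le HV_{k+1}$, and
$$\log(V_k/V_n)\le d\big(\log(V_{k+1}/V_n)+L\big).$$

Iterate the first recursion from the top and the second from the bottom, until they meet at index $\lceil n/2\rceil$. This gives $\log(V_1/V_n)\le2(d+\dots+d^{\lfloor n/2\rfloor})L\le\Delta$. It remains to rescale $v$ so that $V_n=1$. $\square$

The next proof uses a discrete analogue of the Aronson–Bénilan estimate [1], namely (4.8).

**Lemma 4.3.** Let $P\ge2$ be an integer with $P\log P\ge\Delta$. Let $x$ be close, with $t=\bar s(x)>s'$. Then there are $2P$ steps of MTNI, each with $\tau\le1/\bar s$ at the current iterate, that lead from $x$ to a close vector $x'$ with $\bar s(x')-s'\le\frac34(t-s')$.

*Proof.* Put $E=t-s'$ and
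$$t_j=t-\frac E{4P}\max\{j-P+1,0\}\qquad(-1\le j<3P).$$
This sequence is concave, and $t_j\ge s'+E/2$. Within this proof let $x_0=x$, and let $v_0$ witness that $x$ is close. For $0\le j<3P$ define positive vectors by
$$(t_j\mathcal I-\mathcal A)x_{j+1}^d=X_j,\qquad(t_j\mathcal I-\mathcal A)v_{j+1}^d=V_j .$$
The last $P$ of these steps are used only in the analysis.

Lemma 2.2 gives $X_j\le V_j\le e^\Delta X_j$. If $\mathcal Av_j^d\le s'V_j$, it also gives $V_{j+1}\le V_j/(t_j-s')$, and then $\mathcal Av_{j+1}^d=t_jV_{j+1}-V_j\le s'V_{j+1}$. Thus every $x_j$ is close, and
$$X_{j+P}\le(2/E)^Pe^\Delta X_j\le(2P/E)^PX_j\qquad(0\le j\le2P).\tag{4.7}$$

Let $r_j=\mathcal Ax_j^d/X_j$ and $h_j=t_{j-1}\mathbf 1-r_j$. Then $h_0\ge0$, and $h_j=X_{j-1}/X_j>0$ for $j\ge1$. We claim that
$$h_{j+1}\le\frac{j+1}j\,h_j\qquad(1\le j<3P).\tag{4.8}$$
Let the maximum $\gamma$ of $h_{j+1}/h_j=X_j^2/(X_{j-1}X_{j+1})$ be attained at $i$. Every monomial satisfies $(x_j)_J^2\le\gamma(x_{j-1})_J(x_{j+1})_J$. The Cauchy–Schwarz inequality therefore gives $(r_j)_i^2\le(r_{j-1})_i(r_{j+1})_i$, and so $2(r_j)_i\le(r_{j-1}+r_{j+1})_i$. Since $(t_j)$ is concave, $(h_{j+1})_i\le(2h_j-h_{j-1})_i$. We have $h_{j-1}\ge\frac{j-1}jh_j$, by induction for $j\ge2$ and by $h_0\ge0$ for $j=1$. Hence $\gamma\le(j+1)/j$, which proves (4.8).

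For $P\le j\le2P$, (4.8) and (4.7) yield, componentwise,
$$(2h_j)^P\ge\prod_{l=j+1}^{j+P}h_l=\frac{X_j}{X_{j+P}}\ge\Big(\frac E{2P}\Big)^P\mathbf 1 .$$
Thus $\bar s(x_j)\le t_{j-1}-E/(4P)=t_j$ for these $j$. For $j<P$, the inequality $\bar s(x_j)\le t_j$ follows from $h_j\ge0$. So the first $2P$ shifts $\tau=1/t_j$ are allowed, and $\bar s(x_{2P})\le t_{2P}\le t-E/4$. $\square$

**Theorem 4.4.** Let $m\ge3$ and $\mathcal B=\mathcal A+\mathcal I$.

1. For $n\ge10$, every run on the pair of type II needs at least $d^{\lfloor n/2\rfloor-2}/(7n\log d)$ steps to reach $\sigma_k-s\le1/4$.
2. Let $\mathcal A$ be a weakly irreducible nonnegative integer tensor with row sums at most $H$, and let $0<\varepsilon\le1$. Then some run reaches $\sigma_k-s\le\varepsilon$ within $288\,d^{\lfloor n/2\rfloor}n^{-1}\log^2(4H/\varepsilon)$ steps.

For $H=8$ and $\varepsilon=1/4$, the optimal worst-case count is therefore $\Theta(d^{n/2}/n)$, with constants depending only on $m$.

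*Proof.* (1) Since $s\le7/2$, it suffices to bound the first $k$ with $\bar s(x_k)\le15/4$. Lemma 4.1 applies with $\delta=1/4$, and $Q=200M\le d^{2n}$. Combined with Lemma 3.1(1), it gives
$$(4/3)^{K_1}G(X_k)\le(X_k)_1\le d^{2nk}G(X_k).$$
The bound follows from $K_1\ge d^p$ and $\log(4/3)>2/7$.

(2) If $s'>H$, no step is needed. Otherwise $x_0=\mathbf 1$ is close by Lemma 4.2. Take $P=\lceil2\Delta/\log\Delta\rceil$. Then $P\ge\sqrt\Delta$, so $P\log P\ge\Delta$. Since $\log\Delta\ge n/3$, we also have $P\le9\Delta/n$. At most $\lceil\log(2H/\varepsilon)/\log(4/3)\rceil\le4L$ applications of Lemma 4.3 give $\bar s-s'\le\varepsilon/2$. They use at most $8PL\le288\,d^{\lfloor n/2\rfloor}L^2/n$ steps. $\square$

**Remark 4.1.** The shifts in part (2) depend on $s$, as the definition of a run permits. This dependence can be removed at the cost of a factor $O(n)$. In the proof of Lemma 4.3, take all $t_j=t$ and $P=\lceil\Delta\rceil$. Then $X_{2P}\le(e/E)^PX_P$, so (4.8) gives $h_P\ge\frac E{2e}\mathbf 1$. Hence MTNI, with Noda's shift refreshed every $P$ steps, needs $O(d^{n/2}L^2)$ steps.

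## 5. Examples

### 5.1 An exponential gain on particular pairs

The parameters cannot improve the worst case by more than a factor depending on $m$, but they can matter greatly for an individual pair.

**Example 1.** Let $n\ge3$, $0<\delta\le1$, $w=(1,\delta,\dots,\delta)^\top$ and $\phi(x)=X_2+\delta\sum_jX_j$. Define $\mathcal Ax^d=\phi(x)w$ and $\mathcal B=\mathcal A+\mathcal C$, where
$$(\mathcal Cx^d)_1=X_1,\qquad(\mathcal Cx^d)_i=\frac{X_i-x_1^{d-1}x_{i+1}}\delta\quad(1<i<n),\qquad(\mathcal Cx^d)_n=X_n .$$
For $t\ge1$, the equation $\mathcal Cx^d=\mathbf 1+(t-1)w$ has the positive solution $x(t)$ given by
$$X_1=t,\qquad X_n=1+\delta(t-1),\qquad X_i=t^{1-1/d}X_{i+1}^{1/d}+\delta X_n\quad(1<i<n).$$
In particular, $(\mathcal A,\mathcal B)$ is a generalized $\mathcal M$-tensor pair.

*GTNI terminates in one step.* After that step, both $\mathcal Cy^d$ and $\mathcal Ay^d$ are multiples of $w$, so $y$ is a positive eigenvector.

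*MTNI can need exponentially many steps.* Put $\psi(t)=\bar s(x(t))=\phi(x(t))/t$ and $\gamma=d^{2-n}$. As $\delta\to0$, we have $\psi(t)\to t^{-\gamma}$ uniformly on compact subsets of $[1,\infty)$. Since $s\le\psi(t)$ for all $t$, also $s\to0$.

A step with $a=0$, $b=1$ and $\tau\le1/\psi(t)$ takes $x(t)$ to some $x(t')$ with $t'\ge t$. Let $R=4/\gamma$. Comparing with $x(Rt)$ by Lemma 2.2 shows that $t'\le Rt$ whenever
$$R\big(1-\psi(Rt)/\psi(t)\big)\ge1.$$
As $\delta\to0$, the left side tends locally uniformly to $R(1-R^{-\gamma})\ge2$. Hence, for any fixed $N$ and sufficiently small $\delta$, we have $x_k=x(t_k)$ with $t_k\le R^k$ for $k\le N$, and
$$\bar s(x_k)-s\ge\tfrac14R^{-\gamma k}\big(\bar s(x_0)-s\big).$$
For a given $\varepsilon<1/4$ and sufficiently small $\delta$, MTNI with these shifts thus needs at least $\frac{d^{n-2}}{n\log d}\log\frac1{4\varepsilon}$ steps to reduce the error by the factor $\varepsilon$.

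### 5.2 The local order of convergence

**Example 2.** Take the three-dimensional block alone: $\mathcal Ax^d=(2X_2,X_3,4X_1)^\top$ and $\mathcal C=\mathcal I$, so that $s=2$ and $\lambda=2/3$. Put $z=(2X_1,2X_2,X_3)$, with indices modulo $3$, and let
$$G=z_1+z_2+z_3,\qquad\ell=z_1+\omega z_2+\omega^2z_3,\qquad D(x)=|\ell|/G.$$
Since $|\ell|^2=\frac12\sum_j(z_{j+1}-z_j)^2$, we have $D(x)=\sqrt{3/2}\,\|z/G-\frac13\mathbf 1\|_2$. Thus $D$ measures the eigenvector error, and $D(x_0)=1/5$.

The differences $z_{j+1}-z_j$ sum to zero, so the largest is at least $|\ell|/\sqrt3$. The ratios $\mathcal Ax^d/X$ are $2z_{j+1}/z_j$, and therefore $\bar s(x)\ge2+D(x)$. Moreover, $|a\nu+b|^2=\frac14(2a+b)^2+\frac34(2a-b)^2$. Every step consequently satisfies
$$D(y)=\frac{|a\nu+b|}{|2a+b|}\,\frac{1-2\tau}{|1-\tau\nu|}\,D(x)\ge\frac{1-2\tau}4D(x).$$
If $\tau\le1/\bar s(x)$, then $D(y)\ge D(x)^2/12$, so no choice of $\alpha_k,\beta_k$ converges faster than quadratically. If $\rho\ge(1+\varepsilon_0)\lambda$ for a fixed $\varepsilon_0>0$, as in the enlarged shift of MTNI, then $1-2\tau\ge3\varepsilon_0/(1+\varepsilon_0)$. In that case no choice converges superlinearly.

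## 6. Conclusions

Within Algorithm 1, MTNI and GTNI with Noda's shift are worst-case optimal up to a factor depending only on the order. Their worst-case cost is exponential in the dimension. It remains exponential for small integer entries under every choice of $\alpha_k,\beta_k$, although the eigenvalue is then approximable in polynomial time [6]. A method with a polynomial worst-case step count must therefore leave this family, for instance by using shifts below the best Collatz–Wielandt bound or more general right-hand sides. Our lower bounds use nonsymmetric tensors, and they do not cover inexact solves or Newton–Noda steps.
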